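# Perfect classification of sparse parities from linearly many samples via mean-field Langevin dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki, Wu, Oko and Nitanda (2023) proved two guarantees for learning a $k$-sparse parity in dimension $d$ by the mean-field Langevin dynamics (MFLD). For fixed $k$, the classification error is $\tilde O(d/n)$, and it vanishes once $n\gtrsim d^2$. Both guarantees use $e^{O(d)}$ neurons and iterations. We show that the same architecture can be trained to classify *every* input correctly from $n=O(d)$ samples, with $k+1$ neurons and $e^{O(d)}$ iterations of annealed MFLD with restarts. The last iterate of MFLD on the ordinary logistic loss attains the same sample size and width in a longer time. The main observation is that the irrelevant part of the input can be frozen at a well-chosen value and absorbed into the biases, which saves more in weight decay than it loses in margin. This argument is uniform in the width and applies to every Boolean function of $k$ coordinates. The linear sample size is optimal for rotation-equivariant training with bounded norm and constant margin, and optimal up to a factor $\log d$ for all rotation-equivariant learners.

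## 1 Introduction

**Mean-field Langevin dynamics.** Noisy gradient descent on a two-layer network in the mean-field scaling is a particle approximation of MFLD (Mei et al., 2018; Hu et al., 2019). Its convergence is understood quantitatively (Nitanda et al., 2022; Chizat, 2022), which makes it a useful model for studying the statistical benefit of feature learning. The algorithm is also rotation-equivariant, so it must discover the relevant directions without help from a preferred basis.

**Learning sparse parity functions.** In the $k$-sparse parity problem, the label is the product of $k$ coordinates of a uniform point of $\{\pm1\}^d$. Suzuki et al. (2023) gave two bounds for MFLD on this problem. Their Type II bound gives error $\tilde O(d/n)$, so a linear sample size may leave a constant fraction of the cube misclassified. Their Type I bound gives perfect classification, but only for $n\gtrsim d^2$. Their experiments show transitions at both scales.

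The quadratic threshold has a natural explanation. Sampling noise typically leaves weights of norm $\sqrt{d/n}$ on the irrelevant coordinates. A worst-case input of norm $\sqrt d$ turns these into a perturbation of size $d/\sqrt n$. To do better, training must suppress the irrelevant weights far below the usual estimation error. We therefore ask:

*Can noisy gradient descent on a two-layer network classify the whole hypercube correctly from $O(d)$ samples?*

### 1.1 Our Contributions

We answer this question affirmatively for every fixed $k$.

- We prove that, given $O(d)$ samples, every approximate minimizer of a regularized margin objective is a perfect classifier (Theorem 1). The statement holds simultaneously for all widths $N\ge k+1$. It fails with probability $e^{-\Omega(n)}$, compared with $e^{-\Omega(n/d^2)}$ for the Type I bound.
- We give two discrete-time, finite-width training guarantees. The first is for the last iterate of MFLD with the logistic loss (Theorem 2). The second adds an offset to the loss and restarts to the annealing, and needs $e^{O(k^2d)}$ iterations (Theorem 3).
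- We extend these results to all $k$-juntas, and show that the dependence of the sample size on $d$ is essentially optimal (Corollary 1 and Proposition 3).

| Authors | method | $k$-parity | samples | class error | width | iterations |
|---|---|---|---|---|---|---|
| Wei et al. (2019) | mean-field flow | No | $d/\epsilon$ | $\epsilon$ | $\infty$ | $\infty$ |
| Telgarsky (2023) | gradient flow | No | $d/\epsilon$ | $\epsilon$ | $d^d$ | $\infty$ |
| Glasgow (2024) | SGD | No | $d$ | $o(1)$ | polylog | polylog |
| Kou et al. (2024) | sign SGD | Yes | $d^{k-1}$ | $o(1)$ | $O(1)$ | $\log d$ |
| Suzuki et al. (2023) | MFLD | Yes | $d/\epsilon$ | $\epsilon$ | $e^{O(d)}$ | $e^{O(d)}$ |
| Suzuki et al. (2023) | MFLD | Yes | $d^2$ | $0$ | $e^{O(d)}$ | $e^{O(d)}$ |
| **Theorem 2** | MFLD | Yes | $d$ | $0$ | $k+1$ | $e^{O(d^2\log d)}$ |
| **Theorem 3** | MFLD, restarts | Yes | $d$ | $0$ | $k+1$ | $e^{O(d)}$ |

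Table 1: Guarantees for fixed $k$; "No" means $k=2$ only. Logarithmic factors are omitted from earlier sample sizes, and ours contain none. Sign SGD is not rotation-equivariant.

### 1.2 Additional Related Works

Later statistical analyses of MFLD treat anisotropic inputs (Nitanda et al., 2024) and multi-index regression (Mousavi-Hosseini et al., 2025; Shang et al., 2026). Nitanda (2024) removed the log-Sobolev constant from the particle approximation error. To our knowledge, the $d^2$ threshold for perfect classification by MFLD on the isotropic cube has not been lowered.

Regularization is known to remove irrelevant weights in other settings. Mousavi-Hosseini et al. (2023) prove approximate convergence to the relevant subspace for Gaussian inputs. Morwani et al. (2024) characterize maximum-margin networks with activation $x^k$ when the whole cube is the training set. Closest in spirit to Theorem 1, Wang et al. (2022) prove exact recovery of simple planted ReLU models in regression once $n/d$ exceeds a constant. Our argument needs no description of the optimal network.

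We borrow several devices. The sparsification in Lemma 1 is Maurey's sampling argument, used as in Schapire et al. (1998). The loss offset is the $\nu$-trick of Schölkopf et al. (2000). Step sizes normalized by the loss appear in Nacson et al. (2019). Restarting from the best point found is a form of basin hopping (Wales and Doye, 1997). The architecture, and the idea of lowering the temperature together with the loss, come from Suzuki et al. (2023).

## 2 Problem Setting

We observe i.i.d. copies $(z_i,y_i)_{i=1}^n$ of $(Z,Y)\in\mathbb R^d\times\{\pm1\}$, with $d\ge16$. The population and empirical laws are $P$ and $P_n$. We write $|\cdot|$ for the Euclidean norm and $C,c>0$ for absolute constants.

**Example 1 ($k$-juntas and $k$-sparse parity).** *$Z$ is uniform on $\{\pm1\}^d$, and $Y$ is a function of $Z_1,\dots,Z_k$. The parity is $Y=Z_1\cdots Z_k$. The inputs may be presented in any unknown orthonormal basis.*

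**Mean-field two-layer network.** A network of width $N$ has parameters $\theta=(a_j,b_j,c_j)_{j=1}^N\in(\mathbb R^{\bar d})^N$, where $\bar d=d+2$. Its output is $f_\theta=\bar Rg_\theta$, with
$$g_\theta(z)=\frac1{3N}\sum_{j=1}^N\big[\tanh(a_j^\top z+b_j)+2\tanh(c_j)\big]\in[-1,1].$$
This is the model of Suzuki et al. (2023), whose input is $z/\sqrt d$ and whose particles are $X^j=(\sqrt d\,a_j,b_j,c_j)$. We use the norm and the weight decay
$$\|\theta\|^2=\frac1N\sum_j\big(|a_j|^2+b_j^2+c_j^2\big),\qquad Q(\theta)=\frac1N\sum_j\Big(|a_j|^2+\frac{b_j^2+c_j^2}d\Big)=\frac{|X|^2}{Nd}.$$
The training margins are $r_i(\theta)=y_ig_\theta(z_i)$. The worst-case margin is
$$\operatorname{mar}(\theta)=\inf_{(z,y)\in\operatorname{supp}P}y\,g_\theta(z).$$
A network with $\operatorname{mar}(\theta)>0$ is a perfect classifier.

**Mean-field Langevin dynamics.** Given a score $S:\mathbb R^n\to\mathbb R$, we minimize
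$$F(\theta)=-S(r(\theta))+\gamma Q(\theta).$$
Let $\nabla$ be the gradient for the inner product of $\|\cdot\|$. Its $j$-th block is $N\partial/\partial\theta_j$, as in the mean-field scaling. The discretized MFLD at temperature $\lambda_t$ is
$$\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t)+\sqrt{2\eta\lambda_t}\,\xi_t,\tag{1}$$
where the entries of the $\xi_t$ are independent standard Gaussians.

## 3 Main Assumptions and Theoretical Tools

**Assumptions on the model specification.** We work with a finitely supported signal and independent noise in the orthogonal directions.

**Assumption 1.** *For an unknown subspace $E\subset\mathbb R^d$, we have $Z=U+V$ with independent $U\in E$ and $V\in E^\perp$, and $|Z|^2\le d$. Moreover:*

- *$U$ takes finitely many values, each with probability at least $p$. We have $|U|^2\le k$ for some $k\geq1$, and $Y=y(U)$.*
- *$V$ and $-V$ have the same law, and $\mathbb Ee^{w^\top V}\le e^{|w|^2/2}$ for all $w$. In particular, $\mathbb EVV^\top\preceq I$.*

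**Assumption 2.** *There are $0<m\le1\le B$ and $N_0$ such that, for each $N\ge N_0$, some network $\theta^\circ$ of width $N$ has $\operatorname{mar}(\theta^\circ)\ge m$ and $\|\theta^\circ\|^2\le B$.*

Throughout, we set
$$\gamma=\frac m{2B},\qquad\alpha=\frac{p^2}{36},\qquad\Delta=\frac{\gamma m^2}{400d},\qquad\bar R=\frac{\log(3/\alpha)}\Delta,\qquad K^2=8\log\frac{256}{\alpha\gamma}.$$
Note that $\gamma\le1/2$ and $\Delta\le m/10^4$. Let $w_j$ be the projection of $a_j$ onto $E^\perp$. The size of the irrelevant weights is
$$J(\theta)=\frac1N\sum_j|w_j|^2\le Q(\theta).$$

**Condition on the loss function.** Let $r_{[\alpha]}$ be the $(\lfloor\alpha n\rfloor+1)$-th smallest entry of $r$.

**Assumption 3.** *For all $r\in[-1,1]^n$,*
$$\min_ir_i-\Delta\le S(r)\le\max\{r_{[\alpha]},0\}+\Delta.$$

With $\ell(x)=\log(1+e^{-x})$, our two examples are
$$S_1(r)=-\frac1{\bar R}\log\Big(\frac1n\sum_i\ell(\bar Rr_i)\Big),\qquad S_2(r)=\max_{s\in\mathbb R}\Big\{s-\frac1{\alpha n\bar R}\sum_i\ell\big(\bar R(r_i-s)\big)\Big\}.$$
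The first is the logistic risk on a logarithmic scale. The second is the logistic risk with an optimized offset.

**Proposition 1.** *Both scores satisfy Assumption 3. The score $S_2$ is concave and smooth, with $0\le\partial_iS_2\le1/(\alpha n)$ and $\sum_i\partial_iS_2=1$.*

**Example: parities and juntas.** Example 1 satisfies Assumption 1 with $p=2^{-k}$. It also satisfies Assumption 2.

**Proposition 2.** *For the $k$-sparse parity, one may take $N_0=k+1$, $m=1/(7(k+1))$ and $B=8(k+1)^2$. For any $k$-junta, one may take $N_0=2^k$, $m=2^{-k}/7$ and $B=(k+1)^4$.*

Both propositions are proved in Appendix A.

## 4 Main Result: Annealing Procedures and Perfect Classification

### 4.1 Annealing Procedures

**Annealing in proportion to the loss.** Let $L(X)=\frac1n\sum_i\ell(y_if_\theta(z_i))$ be the logistic risk in the particle coordinates $X$. The first procedure is the update studied by Suzuki et al. (2023),
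$$X^j_{t+1}=X^j_t-\eta_t\Big[N\frac{\partial L}{\partial X^j}(X_t)+2\lambda_t\lambda_{\rm w}X_t^j\Big]+\sqrt{2\lambda_t\eta_t}\,\xi_t^j,\tag{2}$$
started from $X_0\sim\mathcal N(0,I/(2\lambda_{\rm w}))$. For constants $\beta,s>0$, we use the schedule
$$\lambda_t=\frac{N\bar R}\beta L(X_t),\qquad\eta_t=\frac s{\lambda_t},\qquad\lambda_{\rm w}=\frac{\beta\gamma}{Nd}.$$

**Annealing with restarts.** The second procedure uses $S=S_2$ and update (1). In the coordinates $X$, this update gives the biases a step size $d$ times smaller than that of the weights. Set
$$\Lambda=\frac{k+K^2+1}\alpha,\quad A=\frac{128\Lambda}\gamma,\quad\eta=\min\Big\{\frac1{18\Lambda},\frac\Delta{2d}\Big\},\quad T=\Big\lceil\frac{\log A}{\eta\Lambda}\Big\rceil+\Big\lceil\frac1{\eta\Lambda}\Big\rceil,\quad\pi_0=\frac{(e^2A)^{-4N\bar d}}4.$$
A *sweep* with initial temperature $\lambda_0$ consists of $T$ steps of (1) with $\lambda_t=(1-\eta\Lambda)^t\lambda_0$. Given $\delta\in(0,1)$, start from $\hat\theta=0$ and repeat the following round.

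1. For each $\kappa=0,\dots,\lceil\log_2(1/\Delta)\rceil$, run $\lceil\pi_0^{-1}\log(2/(\Delta\delta))\rceil$ independent sweeps from $\hat\theta$, with initial temperature $\lambda^{(\kappa)}=2^{-\kappa}\cdot8\Lambda/(\gamma\bar d)$.
2. If the best iterate of these sweeps has objective at most $F(\hat\theta)-\Delta$, make it the new $\hat\theta$. Otherwise stop and return $\hat\theta$.

Neither procedure uses $E$, and both are rotation-equivariant.

### 4.2 Generalization Error Analysis

A standard margin bound gives up a fixed amount of margin in passing from the sample to the population. In the next lemma, the amount given up is proportional to $J(\theta)$, however small $J(\theta)$ is.

**Lemma 1 (Margin transfer).** *Suppose that Assumption 1 holds and*
$$n\ge C\,d\,(p\gamma)^{-2}\log^4\big(1/(p\gamma)\big).\tag{3}$$
*There is an event $\mathcal G$ of probability at least $1-\exp(-cp^2\gamma n)$ on which the following hold. First, $\sup_{|e|\le1}P_n(e^\top V)^2\le K^2+1$. Second, for every network $\theta$ of any width and every value $u$ of $U$,*
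$$P\Big(U=u,\ Yg_\theta(Z)<r_{[\alpha]}(\theta)-\tfrac\gamma4J(\theta)\Big)\le9\alpha.$$

The proof is in Appendix B.1. The lemma provides a single value $v_*$ of the noise at which the network has a good margin for all $u$. Replacing each $w_j^\top V$ by the constant $w_j^\top v_*$ then gives a network with that margin everywhere. This costs at most $\gamma J/4$ in margin and saves at least $3\gamma J/4$ in weight decay.

#### 4.2.1 Perfect Classification from Linearly Many Samples

**Theorem 1.** *Suppose that Assumptions 1–3 and (3) hold. On $\mathcal G$, the following statements hold for every width $N\ge N_0$ and every $\theta$ with $F(\theta)\le-m/4$.*

*(a) There is a network $\theta'$ of the same width with*
$$\|\theta'-\theta\|^2\le4J(\theta),\qquad F(\theta')\le F(\theta)-\tfrac\gamma2J(\theta)+2\Delta.$$

*(b) We have $Q(\theta)\le1/\gamma$. If $J(\theta)\le16\Delta/\gamma$, then $\operatorname{mar}(\theta)\ge m/8$.*

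*Consequently, with probability at least $1-\exp(-cp^2\gamma n)$, every network of width $N\ge N_0$ whose objective is within $\Delta$ of the infimum at that width has $\operatorname{mar}(\theta)\ge m/8$, and hence zero classification error.*

The proof is in Appendix C.1.

#### 4.2.2 Computational Complexity of MFLD

In the next two theorems, Assumptions 1 and 2 and condition (3) hold, $N\ge N_0$, and $\delta\in(0,1)$.

**Theorem 2 (Last iterate, logistic loss).** *Let $D=N\bar d$ and*
$$\beta=\frac2\Delta\Big[D\log\frac{8D}{\Delta^2}+\log\frac{16}\delta\Big].$$
*There are $s>0$ and $t_*\le\bar R^2e^{C\beta}$, independent of the data, such that iterate $t_*$ of (2) has worst-case margin at least $m/8$ with probability at least $1-\delta-\exp(-cp^2\gamma n)$.*

Theorem 2 waits for global equilibrium at a low temperature. Theorem 1(a) allows a faster method, because an improvement of order $J$ is always available within distance of order $\sqrt J$. A sweep at the matching temperature finds such an improvement with a probability bounded below independently of $J$.

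**Theorem 3 (Annealing with restarts).** *The restart procedure stops after at most*
$$\exp\Big(CNd\log\frac k{p\gamma}\Big)\log\frac2\delta$$
*gradient steps. Its output satisfies $\operatorname{mar}(\hat\theta)\ge m/8$ with probability at least $1-\delta-\exp(-cp^2\gamma n)$.*

The proofs are in Appendices C.2 and C.3. Substituting the constants of Proposition 2 into Theorem 3 gives the following.

**Corollary 1 ($k$-sparse parity setting).** *Let $n\ge C4^kk^{10}d$ and $N=k+1$. After at most $e^{Ck^2d}\log(2/\delta)$ gradient steps, the restart procedure returns a network satisfying*
$$P\big(Yf_{\hat\theta}(Z)>0\big)=1$$
*with probability at least $1-\delta-\exp(-c4^{-k}k^{-3}n)$. For an arbitrary $k$-junta, perfect classification holds with $n\geq2^{Ck}d$ samples, $2^k$ neurons and $e^{Ck2^kd}\log(2/\delta)$ steps, with probability at least $1-\delta-\exp(-2^{-Ck}n)$.*

**Comparison with prior results.** For perfect classification, Corollary 1 of Suzuki et al. (2023) requires $n=\Omega(k^6\log^4(k)\,d^2)$, with width and iteration count $\exp(O(k^2\log^2(k)\,d))$. Our width is $k+1$, and the exponent in our iteration count is of no larger order. Our sample size is smaller by a factor of order $d$ for fixed $k$, and remains smaller for $k\le(\frac12-o(1))\log_2d$. Once (3) holds, zero error also supersedes the Type II bound.

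Our hyperparameters differ from theirs: for fixed $k$, we use $\bar R\asymp d$ and a lower final temperature. Our results therefore do not conflict with the quadratic transition in their experiments.

#### 4.2.3 Optimality of the Sample Size

A randomized learner is *rotation-equivariant* if applying one orthogonal map to all training inputs and to the test input leaves the law of its prediction unchanged. The following bounds adapt the symmetry argument of Ng (2004). Glasgow (2024, Proposition F.1) gives a related bound of order $d/\log^2d$ for approximate learning of XOR.

**Proposition 3.** *Consider a rotation-equivariant learner for the $k$-sparse parity.*

*(a) If it returns a perfect classifier with probability at least $3/4$, then $n\ge\dfrac{d-k+1}{2\log_2(2d+1)}$.*

*(b) Let $0<m'\le1\le B'$. If it returns a network with $\operatorname{mar}(\theta)\ge m'$ and $Q(\theta)\le B'$ with probability at least $3/4$, then $n\ge m'^2d/(2B')$.*

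The proof is in Appendix D. Our networks have $m'=m/8$ and $B'=1/\gamma$, both independent of $d$. The sample complexity of this guarantee is thus $\Theta(d)$ for every fixed $k$.

## 5 Conclusion and Discussion

For fixed $k$, a two-layer network of constant width, trained by Langevin dynamics with weight decay, can classify a $k$-junta perfectly from $O(d)$ samples. The irrelevant weights are not limited by the usual estimation error, because the biases can reproduce their effect at a lower cost.

Three limitations remain. First, our sample size is exponential in $k$, so the bounds of Suzuki et al. (2023) are better when $k\gg\log d$. Second, the running time is still exponential in $d$, and we obtain $e^{O(d)}$ only with the offset and restarts. Third, the proof uses noiseless labels and a finitely supported signal. We do not know whether $\operatorname{poly}(k)\,d$ samples suffice for MFLD to classify parities perfectly.

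## References

M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 1993.

L. Chizat. Mean-field Langevin dynamics: Exponential convergence and annealing. *TMLR*, 2022.

M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity. *ICLR*, 2024. arXiv:2309.15111.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 1987.

K. Hu, Z. Ren, D. Šiška, and Ł. Szpruch. Mean-field Langevin dynamics and energy landscape of neural networks. arXiv:1905.07769, 2019.

Y. Kou, Z. Chen, Q. Gu, and S. Kakade. Matching the statistical query lower bound for $k$-sparse parity problems with sign stochastic gradient descent. *NeurIPS*, 2024. arXiv:2404.12376.

S. Mei, A. Montanari, and P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.

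D. Morwani, B. Edelman, C.-A. Oncescu, R. Zhao, and S. Kakade. Feature emergence via margin maximization: Case studies in algebraic tasks. *ICLR*, 2024. arXiv:2311.07568.

A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, and M. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*, 2023.

A. Mousavi-Hosseini, D. Wu, and M. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. *ICLR*, 2025. arXiv:2408.07254.

M. S. Nacson, J. Lee, S. Gunasekar, P. Savarese, N. Srebro, and D. Soudry. Convergence of gradient descent on separable data. *AISTATS*, 2019.

A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

A. Nitanda. Improved particle approximation error for mean field neural networks. *NeurIPS*, 2024.

A. Nitanda, K. Oko, T. Suzuki, and D. Wu. Improved statistical and computational complexity of the mean-field Langevin dynamics under structured data. *ICLR*, 2024.

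A. Nitanda, D. Wu, and T. Suzuki. Convex analysis of the mean field Langevin dynamics. *AISTATS*, 2022.

R. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin. *Annals of Statistics*, 1998.

B. Schölkopf, A. Smola, R. Williamson, and P. Bartlett. New support vector algorithms. *Neural Computation*, 2000.

Z. Shang, T. Wakayama, G. Lecué, and T. Suzuki. The geometry of statistical feature learning in mean-field Langevin dynamics. arXiv:2606.31429, 2026.

T. Suzuki, D. Wu, K. Oko, and A. Nitanda. Feature learning via mean-field Langevin dynamics: Classifying sparse parities and beyond. *NeurIPS*, 2023.

M. Telgarsky. Feature selection and low test error in shallow low-rotation ReLU networks. *ICLR*, 2023.

S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.

D. Wales and J. Doye. Global optimization by basin-hopping and the lowest energy structures of Lennard-Jones clusters containing up to 110 atoms. *Journal of Physical Chemistry A*, 1997.

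Y. Wang, Y. Hua, E. Candès, and M. Pilanci. Overparameterized ReLU neural networks learn the simplest models: Neural isometry and exact recovery. arXiv:2209.15265, 2022.

C. Wei, J. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets vs. their induced kernel. *NeurIPS*, 2019.

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Write $x_+=\max\{x,0\}$. We use
$$\max\{(-x)_+,\ (\log2)e^{-x_+}\}\le\ell(x)\le e^{-x},$$
and the fact that more than $\alpha n$ entries of $r$ are at most $r_{[\alpha]}$. These give
$$\alpha(\log2)e^{-\bar R(r_{[\alpha]})_+}\le\frac1n\sum_i\ell(\bar Rr_i)\le e^{-\bar R\min_ir_i},$$
which proves the claim for $S_1$.

For $S_2$, the choice $s=\min_ir_i-\log(1/\alpha)/\bar R$ yields
$$S_2(r)\ge\min_ir_i-\frac{1+\log(1/\alpha)}{\bar R}\ge\min_ir_i-\Delta.$$
For every $s$, the maximand is at most $s-(s-r_{[\alpha]})_+\le r_{[\alpha]}$. Thus Assumption 3 holds.

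The maximand is jointly concave in $(r,s)$, so $S_2$ is concave. As a function of $s$, it has negative second derivative and tends to $-\infty$ at both ends. Its maximizer $s_*$ is therefore unique and smooth in $r$. Hence $\partial_iS_2=|\ell'(\bar R(r_i-s_*))|/(\alpha n)$, and the first-order condition for $s_*$ says that these derivatives sum to one. ∎

**Proof of Proposition 2.** For the parity, we use the usual alternating sum of steps. Suppose that $i$ of $z_1,\dots,z_k$ equal $1$, so that $z_1+\dots+z_k=2i-k$ and $y=(-1)^{k-i}$. Let $j_0=0$ for even $k$ and $j_0=1$ for odd $k$. Consider
$$G(z)=\sum_{j=j_0}^k(-1)^{k-j}\tanh\big(2(z_1+\dots+z_k+k+1-2j)\big).$$
The $j$-th argument equals $2(2(i-j)+1)$. With $\tanh$ replaced by the sign function, the sum is $1$ at $i=k$ and changes sign each time $i$ decreases by one. It therefore equals $y$. The replacement changes the sum by at most $4\sum_{l\ge1,\ l\text{ odd}}e^{-4l}<0.1$, so $yG\ge0.9$. The signs $(-1)^{k-j}$ can be moved inside $\tanh$. We thus have at most $k+1$ neurons, with $c_j=0$, each of squared norm at most $4k+4(k+1)^2\le B$.

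For a junta, use one neuron for each $u\in\{\pm1\}^k\times\{0\}^{d-k}$:
$$G(z)=\sum_uy(u)\big[\tanh\big((k+1)(u^\top z-k+1)\big)+1\big].$$
The constants are realized by $\tanh c_j=\pm1/2$. The bracket for the matching $u$ is at least $1$. The others are nonnegative and sum to at most $(2/e^2)^{k+1}<0.1$. Again $yG\ge0.9$. Each neuron has squared norm at most $(k+1)^2(k+(k-1)^2)+1\le B$.

In both cases, take $\lfloor N/N_0\rfloor\ge N/(2N_0)$ copies of these neurons and set the remaining neurons to zero. The margin is at least $0.9/(6N_0)\ge1/(7N_0)$. ∎

## B Proofs of auxiliary lemmas

### B.1 Proof of Lemma 1

Set $\varepsilon=\gamma/4$ and $\omega=\alpha\varepsilon$, so that $2e^{-K^2/8}=\omega/32$. Let $M=\lceil32K^4\varepsilon^{-2}\log(4/\alpha)\rceil$.

**Step 1: tails of linear forms.** Let $\phi(x)=(x^2-K^2)_+$. For $|e|\le2$, Assumption 1 gives $P(|e^\top V|>x)\le2\exp(-x^2/8)$. Hence
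$$\mathbb E\exp\Big(\frac{\phi(e^\top V)}{16}\Big)\le1+\int_0^\infty\frac{\exp(x/16)}{16}\cdot2\exp\Big(-\frac{K^2+x}8\Big)dx=1+\frac\omega{32}.$$
It follows that $P\phi(e^\top V)\le\omega/2$. By Chernoff's bound, $P_n\phi(e^\top V)\le\omega$ except with probability $\exp(-n\omega/32)$.

Take a $1/2$-net $\mathcal N$ of the unit sphere with at most $5^d$ points. The convex hull of $2\mathcal N$ contains the unit ball, and $e\mapsto\phi(e^\top v)$ is convex. Thus, except with probability $5^d\exp(-n\omega/32)$,
$$\max\{P\phi(e^\top V),\,P_n\phi(e^\top V)\}\le\alpha\varepsilon\qquad\text{for all }|e|\le1.\tag{4}$$
Since $x^2\le K^2+\phi(x)$, this gives the first assertion.

**Step 2: a class of dimension $O(Md)$.** Let $\mathcal H$ consist of the functions
$$H(v)=\beta_0+w^\top v+\sum_{l=1}^M\beta_l\mathbf 1\{e_l^\top v\ge x_l\},$$
with all parameters unrestricted. Let $\mathcal C$ consist of the events $\{U=u,\ H(V)<0\}$, where $u$ is a value of $U$ and $H\in\mathcal H$. There are at most $1/p$ choices of $u$. Apply Sauer's lemma to each of the $M$ inner halfspaces, and then to the outer halfspace in $\mathbb R^{d+M}$. Under (3), the growth function of $\mathcal C$ satisfies
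$$\Pi(2n)\le\frac1p\Big(\frac{6n}{d+1}\Big)^{M(d+1)}\Big(\frac{6n}{d+M+1}\Big)^{d+M+1}\le\Big(\frac{6n}d\Big)^{6Md}.$$

Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993) states that, except with probability $4\Pi(2n)\exp(-\alpha n/4)$, every $\Gamma\in\mathcal C$ satisfies $P(\Gamma)-P_n(\Gamma)\le\sqrt{\alpha P(\Gamma)}$. Since $\sqrt{\alpha P(\Gamma)}\le(\alpha+P(\Gamma))/2$, we obtain
$$P_n(\Gamma)\le3\alpha\ \Longrightarrow\ P(\Gamma)\le7\alpha\qquad\text{for all }\Gamma\in\mathcal C.\tag{5}$$

Let $\mathcal G$ be the event that (4) and (5) hold. We have $M=O(\gamma^{-2}\log^3(1/(p\gamma)))$. Condition (3) therefore makes $n/d$ at least a large constant times both $(M/\alpha)\log(M/\alpha)$ and $1/\omega$. The two failure probabilities then sum to at most $\exp(-cp^2\gamma n)$. From now on, fix a sample in $\mathcal G$.

**Step 3: sparsifying the nonlinear part.** Fix $\theta$ and $u$, and write $J=J(\theta)$ and $G(v)=y(u)g_\theta(u+v)$. We claim that some $H\in\mathcal H$ satisfies
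$$|G(v)-H(v)|\le\varepsilon J/2\tag{6}$$
outside a set of $v$ that has measure at most $2\alpha$ under each of $P$ and $P_n$.

If $J=0$, then $G$ is constant on $E^\perp$ and the claim is immediate. Otherwise, for each $j$ with $w_j\ne0$, put $q_j=|w_j|^2/(NJ)$, $e_j=w_j/|w_j|$, $o_j=a_j^\top u+b_j$, and
$$\psi_j(x)=\frac{y(u)}{3|w_j|^2}\Big[\tanh(o_j+|w_j|x)-\tanh(o_j)-|w_j|x\tanh'(o_j)\Big].$$
The $q_j$ sum to one, and for $v\in E^\perp$,
$$G(v)=(\text{an affine function of }v)+J\sum_jq_j\psi_j(e_j^\top v).$$
Since $|\tanh''|\le1$, we have $|\psi_j'(x)|\le|x|/2$.

Let $\bar\psi_j(x)$ be $\psi_j$ evaluated at the projection of $x$ onto $[-K,K]$. Then $|\psi_j-\bar\psi_j|\le\phi/4$. By (4) and Markov's inequality,
$$\sum_jq_j\,|\psi_j-\bar\psi_j|(e_j^\top v)\le\varepsilon/4$$
outside a set of measure at most $\alpha$ under each of $P$ and $P_n$.

Next,
$$\bar\psi_j(e_j^\top v)=\psi_j(-K)+\int_{-K}^K\psi_j'(x)\mathbf 1\{e_j^\top v\ge x\}\,dx.$$
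Up to an additive constant, $\sum_jq_j\bar\psi_j(e_j^\top v)$ is thus the mean of $2K\psi_j'(x)\mathbf 1\{e_j^\top v\ge x\}$, where $j\sim q$ and $x$ is uniform on $[-K,K]$. This variable is bounded by $K^2$ in absolute value.

Average $M$ independent copies. For each $v$, Hoeffding's inequality bounds the probability of an error larger than $\varepsilon/4$ by $2\exp(-M\varepsilon^2/(32K^4))\le\alpha/2$. By Fubini's theorem, some realization has error at most $\varepsilon/4$ outside a set of $(P+P_n)$-measure at most $\alpha$. Multiplying this realization by $J$ and restoring the affine and constant terms gives an $H$ satisfying (6).

**Step 4: conclusion.** Let
$$\Gamma=\{U=u,\ H(V)<r_{[\alpha]}(\theta)-\varepsilon J/2\}\in\mathcal C.$$
A training point in $\Gamma$ either violates (6) or has margin strictly below $r_{[\alpha]}(\theta)$. At most $\alpha n$ points are of the second kind. Hence $P_n(\Gamma)\le3\alpha$, and (5) gives $P(\Gamma)\le7\alpha$. Finally, a point with $U=u$ and $G(V)<r_{[\alpha]}(\theta)-\varepsilon J$ either lies in $\Gamma$ or violates (6). Such points have probability at most $9\alpha$. ∎

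### B.2 Success probability of one sweep

**Lemma 2.** *Let $S=S_2$ and fix a sample in $\mathcal G$. Suppose that $F(\theta')\le0$, $h\ge\Delta$, and*
$$\Lambda\|\theta_0-\theta'\|^2\le2\bar d\lambda_0,\qquad8\bar d\lambda_0\le Ah.$$
*Then a sweep from $\theta_0$ with initial temperature $\lambda_0$ satisfies $\min_{t\le T}F(\theta_t)\le F(\theta')+h$ with probability at least $\pi_0$.*

**Proof.** We first establish two deterministic bounds. Fix any $\theta$, and write $\theta'-\theta=(\tilde a_j,\tilde b_j,\tilde c_j)_j$. Taylor's theorem gives
$$\big|r_i(\theta')-r_i(\theta)-\langle\nabla r_i(\theta),\theta'-\theta\rangle\big|\le\frac1{6N}\sum_j\big[(\tilde a_j^\top z_i+\tilde b_j)^2+2\tilde c_j^2\big].$$
By Lemma 1 and $|U|^2\le k$, we have $P_n(a^\top Z+b)^2\le3[(k+K^2+1)|a|^2+b^2]$. The remainders therefore have average at most $\frac{\alpha\Lambda}2\|\theta'-\theta\|^2$. Now $-S_2$ and $Q$ are convex, and $0\le\partial_iS_2\le1/(\alpha n)$. It follows that
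$$\langle\nabla F(\theta),\theta-\theta'\rangle\ge F(\theta)-F(\theta')-\tfrac\Lambda2\|\theta-\theta'\|^2.\tag{7}$$

Also, $\|\nabla r_i\|^2\le(d+5)/9\le d/4$ and $\|\nabla Q\|\le2\sqrt Q$. The function $\sqrt Q$ is 1-Lipschitz, and $F(\theta')\le0$ implies $\gamma Q(\theta')\le2$. Using $\sum_i\partial_iS_2=1$, $\gamma\le1/2$ and $d\ge16$, we get
$$\|\nabla F(\theta)\|\le\sqrt d/2+2+\|\theta-\theta'\|\le\sqrt d+\|\theta-\theta'\|.\tag{8}$$

We now compare the sweep with a chain that is pulled towards $\theta'$. Let $\zeta_t=\theta_t-\theta'$, and let $\sigma$ be the first time at which $F(\theta_t)\le F(\theta')+h$. Let $\mathbb P$ be the law of the sweep. Let $\tilde{\mathbb P}$ be the law obtained by adding $-2\eta\Lambda\zeta_t\mathbf 1\{t<\sigma\}$ to the right side of (1). On $\{t<\sigma\}$, (7) and (8) give
$$\begin{aligned}\|\zeta_t-\eta\nabla F(\theta_t)-2\eta\Lambda\zeta_t\|^2&\le(1-3\eta\Lambda)\|\zeta_t\|^2-2\eta h+\eta^2\big(2d+18\Lambda^2\|\zeta_t\|^2\big)\\&\le(1-2\eta\Lambda)\|\zeta_t\|^2-\eta h,\end{aligned}$$
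where the last step uses the choice of $\eta$. Thus $v_t=\tilde{\mathbb E}[\|\zeta_t\|^2\mathbf 1\{t<\sigma\}]$ satisfies
$$v_{t+1}\le(1-2\eta\Lambda)v_t-\eta h\,\tilde{\mathbb P}(\sigma>t)+2\eta\bar d\lambda_t.\tag{9}$$
Since $\lambda_{t+1}=(1-\eta\Lambda)\lambda_t$, induction gives $v_t\le2\bar d\lambda_t/\Lambda$.

At $t_1=\lceil(\log A)/(\eta\Lambda)\rceil$, we have $\lambda_{t_1}\le\lambda_0/A\le h/(8\bar d)$. Summing (9) over $t_1\le t<T$ yields
$$\eta h(T-t_1)\,\tilde{\mathbb P}(\sigma>T)\le v_{t_1}+\frac{2\bar d\lambda_{t_1}}\Lambda\le\frac h{2\Lambda}.$$
As $\eta(T-t_1)\ge1/\Lambda$, we conclude that $\tilde{\mathbb P}(\sigma\le T)\ge1/2$.

The two chains have Gaussian transitions with equal covariances. The chain rule for relative entropy gives
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)=\sum_{t<T}\frac{N(2\eta\Lambda)^2v_t}{4\eta\lambda_t}\le2N\bar d\,\eta\Lambda T\le2N\bar d(\log A+2).$$
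By data processing, $\tilde{\mathbb P}(\Gamma)\log(1/\mathbb P(\Gamma))\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)+\log2$ for every event $\Gamma$. Taking $\Gamma=\{\sigma\le T\}$ gives $\mathbb P(\sigma\le T)\ge\pi_0$. ∎

## C Proofs of Theorems 1, 2 and 3

### C.1 Proof of Theorem 1

Write $J=J(\theta)$ and $r_*=r_{[\alpha]}(\theta)$. Since $F(\theta)\le-m/4$, we have $S(r(\theta))\ge m/4>\Delta$. Assumption 3 then gives
$$r_*\ge S(r(\theta))-\Delta\ge m/4-\Delta.\tag{10}$$
It also gives $\gamma Q(\theta)=F(\theta)+S(r(\theta))\le-m/4+1+\Delta\le1$.

**Choosing the frozen value.** Call $v\in E^\perp$ *good* if $y(u)g_\theta(u+v)\ge r_*-\gamma J/4$ for every value $u$ of $U$. By Lemma 1 and independence, $V$ violates this inequality for a given $u$ with probability at most $9\alpha/p$. There are at most $1/p$ values of $u$, so $V$ fails to be good with probability at most $9\alpha/p^2=1/4$. The same holds for $-V$. By Markov's inequality, $\frac1N\sum_j(w_j^\top V)^2>3J$ has probability at most $1/3$.

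Since $\frac14+\frac14+\frac13<1$, there is a $v_*$ such that both $v_*$ and $-v_*$ are good and
$$\frac1N\sum_j(w_j^\top v_*)^2\le3J.$$
Changing its sign if necessary, we may also assume that $\sum_jb_jw_j^\top v_*\le0$.

**Proof of (a).** Define
$$\theta'=(a_j-w_j,\ b_j+w_j^\top v_*,\ c_j)_{j=1}^N.$$
Then $\|\theta'-\theta\|^2\le4J$. For $u\in E$ and $v\in E^\perp$, we have $g_{\theta'}(u+v)=g_\theta(u+v_*)$. Therefore
$$\operatorname{mar}(\theta')\ge r_*-\gamma J/4.\tag{11}$$
The weight decay satisfies
$$Q(\theta')=Q(\theta)-J+\frac1{Nd}\sum_j\big[2b_jw_j^\top v_*+(w_j^\top v_*)^2\big]\le Q(\theta)-\tfrac34J.$$
By Assumption 3, (11) and (10),
$$F(\theta')\le-r_*+\tfrac\gamma4J+\Delta+\gamma Q(\theta)-\tfrac{3\gamma}4J\le F(\theta)-\tfrac\gamma2J+2\Delta.$$

**Proof of (b).** For $z=u+v$ in the support of $Z$, we have $|v|\le\sqrt d$. By the Cauchy–Schwarz inequality,
$$|g_\theta(z)-g_{\theta'}(z)|\le\frac1{3N}\sum_j|w_j^\top(v-v_*)|\le\frac{\sqrt{dJ}+\sqrt{3J}}3\le\frac{\sqrt{dJ}}2.$$
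If $J\le16\Delta/\gamma=m^2/(25d)$, then (10) and (11) give
$$\operatorname{mar}(\theta)\ge m/4-5\Delta-m/10\ge m/8.$$

**Approximate minimizers.** Assumptions 2 and 3 give
$$F(\theta^\circ)\le-m+\Delta+\gamma B=-m/2+\Delta.\tag{12}$$
Any $\theta$ with $F(\theta)\le\inf F+\Delta$ therefore has $F(\theta)\le-m/4$. Part (a) forces $\gamma J/2\le3\Delta$, and part (b) applies. ∎

### C.2 Proof of Theorem 2

Take $S=S_1$, and regard $F$ as a function of $X\in\mathbb R^D$. All derivatives in this proof are Euclidean. Substituting the schedule into (2) gives
$$X_{t+1}=X_t-s\beta\nabla_XF(X_t)+\sqrt{2s}\,\xi_t.$$
This is the unadjusted Langevin algorithm for $\pi\propto e^{-\beta F}=e^{\beta S_1}e^{-\lambda_{\rm w}|X|^2}$.

Each $r_i$ has gradient and Hessian of norm at most $1$ in $X$. Since $0\le\ell''\le|\ell'|\le\ell$, we have $\sum_i|\partial_iS_1|\le1$ and $|x^\top\nabla^2S_1x|\le\bar R\|x\|_\infty^2$. Hence $S_1(r(X))$ is 1-Lipschitz, and the Hessian of $\beta F$ has norm at most $H=2\beta\bar R$. Assumption 3 also gives $|S_1|\le2$.

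**Concentration of $\pi$.** Let $X_*$ minimize $F$, and write $F_*=F(X_*)$. By (12), $F_*+\Delta\le0$ and $\gamma Q(X_*)\le1$. Since $\sqrt Q$ is 1-Lipschitz in $X$, we have $F(X)\le F_*+4|X-X_*|$ whenever $|X-X_*|\le1$. Thus $F\le F_*+\Delta/2$ on a cube of side $\Delta/(4\sqrt D)$, and
$$\int e^{-\beta F}\ge e^{-\beta(F_*+\Delta/2)}\Big(\frac\Delta{4\sqrt D}\Big)^D.$$
On the other hand, a Gaussian integral gives
$$\int_{F>F_*+\Delta}e^{-\beta F}\le e^{-\beta(F_*+\Delta)}\int e^{-F}\le e^{-\beta(F_*+\Delta)}e^2\Big(\frac{4D}\gamma\Big)^{D/2}.$$
Since $\sqrt\gamma\ge\Delta$, the choice of $\beta$ yields
$$\pi(F>F_*+\Delta)\le e^{2-\beta\Delta/2}(8D/\Delta^2)^D\le\delta/2.$$

**Convergence to $\pi$.** The measure $\pi$ is a perturbation of the initial Gaussian by a log-density of oscillation at most $4\beta$. By Holley and Stroock (1987), it satisfies the log-Sobolev inequality with constant $\rho=2\lambda_{\rm w}e^{-4\beta}$. The same oscillation bound gives $\mathrm{KL}(\operatorname{Law}(X_0)\|\pi)\le4\beta$.

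For a target with log-Sobolev constant $\rho$ and an $H$-smooth potential, and for $s\le\rho/(4H^2)$, Vempala and Wibisono (2019, Theorem 1) prove that
$$\mathrm{KL}(\operatorname{Law}(X_t)\|\pi)\le e^{-\rho st}\,\mathrm{KL}(\operatorname{Law}(X_0)\|\pi)+8sDH^2/\rho.$$
Choose
$$s=\frac{\rho\delta^2}{32DH^2},\qquad t_*=\Big\lceil\frac{\log(16\beta/\delta^2)}{\rho s}\Big\rceil\le\bar R^2e^{C\beta}.$$
The divergence at time $t_*$ is at most $\delta^2/2$. By Pinsker's inequality, the total variation distance is at most $\delta/2$. Hence, for every sample, $F(X_{t_*})\le F_*+\Delta$ with probability at least $1-\delta$. Theorem 1 completes the proof. ∎

### C.3 Proof of Theorem 3

**Running time.** We have $|F(0)|\le\Delta$ and $F\ge-1-\Delta$. Every round except the last lowers the objective by at least $\Delta$, so there are at most $2/\Delta$ rounds. Moreover, $\log A=O(\log(k/(p\gamma)))$. Since $m\ge2\gamma$, both $T$ and $1/\Delta$ are polynomial in $d$, $k$ and $1/(p\gamma)$. Multiplying the numbers of rounds, temperatures, sweeps and steps gives the stated bound.

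**Correctness.** Fix a sample in $\mathcal G$. Suppose that, at the start of a round, there are $\theta'$ and $h\in[\Delta,1]$ with
$$F(\theta')\le0,\qquad\|\hat\theta-\theta'\|^2\le16h/\gamma.\tag{13}$$
One of the indices $\kappa$ has $h\le2^{-\kappa}<2h$, and $\lambda_0=\lambda^{(\kappa)}$ then meets both conditions of Lemma 2. Conditionally on the past, the round therefore finds an iterate of objective at most $F(\theta')+h$, except with probability $\Delta\delta/2$. We apply this in two cases.

*The first round.* Take $\theta'=\theta^\circ$ and $h=m/8$. Since $B=4h/\gamma$, (12) shows that (13) holds. A successful round reaches objective at most $-3m/8+\Delta\le-m/4$, and its best iterate is accepted. From then on, $F(\hat\theta)\le-m/4$.

*A later round with $J(\hat\theta)>16\Delta/\gamma$.* Take $\theta'$ from Theorem 1(a), and let $h=\gamma J(\hat\theta)/4$. Then $4\Delta<h\le1/4$, because $J\le Q\le1/\gamma$. Condition (13) holds, and
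$$F(\theta')+h\le F(\hat\theta)-h+2\Delta\le F(\hat\theta)-2\Delta.$$
The procedure therefore does not stop if this round is successful.

By a union bound over at most $2/\Delta$ rounds, all rounds of these two kinds succeed with probability at least $1-\delta$. On that event, the procedure can stop only at a network with $F(\hat\theta)\le-m/4$ and $J(\hat\theta)\le16\Delta/\gamma$. Theorem 1(b) gives $\operatorname{mar}(\hat\theta)\ge m/8$. ∎

## D Proof of Proposition 3

Condition on the sample, and let $O$ be an orthogonal map that fixes every training input. By equivariance, the predictions at $z$ and $Oz$ have the same conditional law. If success forces them to have opposite signs, the conditional probability of success is at most $1/2$. A learner that succeeds with probability at least $3/4$ therefore requires that, with probability at least $1/2$, no such pair $(O,z)$ exists.

**(a)** Let $C_l\in\{\pm1\}^n$ be the $l$-th column of the input matrix, and let $I=\{1,k+1,\dots,d\}$. Call $l\in I$ *free* if there is no $a\in\{0,\pm1\}^d$, supported on $I$, with $a_l\ne0$ and $\sum_ja_jC_j=0$.

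The subset sums of the free columns are distinct elements of $\{-d,\dots,d\}^n$. Hence at most $n\log_2(2d+1)$ indices are free. By exchangeability, index $1$ is free with probability at most $n\log_2(2d+1)/(d-k+1)$.

If index $1$ is not free, take a corresponding $a$ and a vertex $z$ that agrees with $a$ on its support. Reflection across $a^\perp$ fixes the training inputs and maps $z$ to the vertex $z-2a$, which has the opposite label. Index $1$ must therefore be free with probability at least $1/2$, which proves (a).

**(b)** Let $\Pi$ be the projection onto the span of the training inputs, and let $e_1$ be the first basis vector. Exchangeability gives $\mathbb E|\Pi e_1|^2\le n/d$.

Suppose that $|\Pi e_1|^2<m'^2/B'$. Let $e$ be the unit vector along $e_1-\Pi e_1$, and set $O=I-2ee^\top$ and $O_1=I-2e_1e_1^\top$. The map $O$ fixes the training inputs, while $O_1$ preserves the cube and flips every label. The average of $|Oz-O_1z|^2$ over the cube is
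$$\|O-O_1\|_F^2=8|\Pi e_1|^2,$$
so some vertex $z$ has $|Oz-O_1z|<m'\sqrt{8/B'}$.

A network with $Q(\theta)\le B'$ is $(\sqrt{B'}/3)$-Lipschitz in its input. Hence $|g_\theta(Oz)-g_\theta(O_1z)|<m'$. If also $\operatorname{mar}(\theta)\ge m'$, then $g_\theta(Oz)$ and $g_\theta(z)$ have opposite signs. It follows from Markov's inequality that
$$\frac12\le\Pr\Big(|\Pi e_1|^2\ge\frac{m'^2}{B'}\Big)\le\frac{nB'}{d\,m'^2},$$
which proves (b). ∎
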